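# Deciding a dimension gap for gradient descent is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell showed that a three-step gradient descent schedule can have a larger worst case on 1-smooth convex functions in the plane than on the line. The proof evaluates the scalar worst case by a finite enumeration. We prove lower bounds on extending these results to $N$ steps. For every fixed $d\ge1$ and $\varepsilon>0$, it is NP-hard to decide whether a rational schedule with steps in $(0,2+\varepsilon]$ has a larger worst case in dimension $d+1$ than in dimension $d$. On our schedules a quadratic is exactly worst through dimension $d$. In dimension $d+1$ it is either still worst or exceeded by a small power of $N$. Under the exponential time hypothesis, the scalar worst case cannot be computed to additive error $1/400$ in time $2^{o(N)}$, so the enumeration is optimal up to a logarithmic factor in the exponent.

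## 1 Introduction

Write $\mathcal F_d$ for the convex functions on $\mathbf R^d$ that attain their minimum and have a 1-Lipschitz gradient. A schedule $h=(h_1,\dots,h_N)$ generates the iterates

$$x_{k+1}=x_k-h_{k+1}\nabla f(x_k),\qquad 0\le k<N, \tag{1}$$

and has worst case

$$W_d(h)=\sup\{f(x_N)-f(x_\star): f\in\mathcal F_d,\ x_\star\in\operatorname{argmin}f,\ \|x_0-x_\star\|\le1\}. \tag{2}$$

Put $P(h)=\prod_i(1-h_i)$. The quadratic $x^2/2$ attains $Q(h)=P(h)^2/2$, so

$$Q(h)\le W_1(h)\le W_2(h)\le\cdots. \tag{3}$$

A schedule has a *dimension gap at $d$* if $W_d(h)<W_{d+1}(h)$. Bell [1] exhibited cubes of three-step schedules with a gap at $1$, and computed $W_1$ by an enumeration of $2^{O(N\log N)}$ linear systems. We ask how far these results can be carried as $N$ grows.

Our two theorems treat the enumeration and the gap in turn. Theorem 4 shows that, under the exponential time hypothesis, no replacement for the enumeration runs in time $2^{o(N)}$. Theorem 9 fixes $d\ge1$ and $\varepsilon>0$. It converts a Boolean formula, in polynomial time, into a schedule with steps in $(0,2+\varepsilon]$ such that $W_1=\dots=W_d=Q$ and

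$$W_{d+1}=Q\ \text{ if the formula is unsatisfiable},\qquad W_{d+1}\ge N^\gamma Q\ \text{ otherwise}.$$

Here $\gamma>0$ depends on $d$. Thus the first gap can occur at any prescribed dimension, and no polynomial-time criterion recognizes it unless $\mathrm P=\mathrm{NP}$.

The proof has two parts. A scalar block makes the derivative of $f$ store a truth assignment and tests it through repeated overshoots. A lifting construction then forces one direction to be almost quadratic, which transfers any suitable schedule from dimension $d$ to dimension $d+1$.

Drori and Teboulle introduced performance estimation [2], and Taylor, Hendrickx, and Glineur expressed $W_d$ as a semidefinite program when $d\ge N+2$ [3]. They observed that smaller dimensions lead to rank-constrained programs, a class that is NP-hard in general [4]. That observation does not settle the instances generated by (1). Rubbens, Bousselmi, Hendrickx, and Glineur solved univariate performance problems by nonconvex optimization [5]. Eloi reported planar three-step worst cases [6], and Zhao proved a dimension gap for inexact gradients [7]. Overshooting from the corner of a Huber function is a standard device in stepsize lower bounds [8, 9], and our conflict system is a variant of Karp's reduction to clique [10]. We prove hardness for plain gradient descent with positive steps in every fixed dimension.

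## 2 Basic inequalities

By [3, Corollary 1], finitely many triples $(x_i,g_i,f_i)$ are samples of a convex 1-smooth function exactly when

$$f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0\quad\text{for all }i,j. \tag{4}$$

Adding the inequalities for $(i,j)$ and $(j,i)$ gives cocoercivity:

$$\langle g_i-g_j,x_i-x_j\rangle\ge\|g_i-g_j\|^2. \tag{5}$$

A function $f$ is convex and 1-smooth exactly when $\|x\|^2/2-f$ is. Hence $I-\nabla f$ also satisfies (5). For $t>0$, the update $T_t=I-t\nabla f$ obeys

$$\operatorname{Lip}(T_t)\le\max\{1,t-1\},\qquad \|\nabla f(T_tx)\|\le\max\{1,t-1\}\|\nabla f(x)\|. \tag{6}$$

The first bound is [1, Lemma 8]. The second follows by applying it to $x$ and $T_tx$.

We translate so that $x_\star=0$ and $f(0)=0$. The rescaling $f\mapsto f(\alpha\,\cdot)/\alpha^2$ divides orbits by $\alpha$. An *$\eta$-orbit* satisfies (1) up to an error of norm at most $\eta$ in each step. Let $W_d(h;\eta)$ be the supremum (2) over $\eta$-orbits, with $W_0(h;\eta)=0$.

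Constants in $O(\cdot)$ are absolute. The integers $n$ and $C$ below exceed a sufficiently large absolute constant, and $o(\cdot)$ is uniform as $n\to\infty$.

**Lemma 1 (A long step followed by a short one).** *For $0<s\le1$, the schedule $(2+s,s)$ does not increase the gradient norm in any dimension.*

*Proof.* Let $g_0,g_1,g_2$ be the gradients, and put $u=g_1-g_2$ and $M=(1+s)(\|g_0\|^2-\|g_2\|^2)$. The sum of (4) over $(0,1),(1,2),(2,0)$, and (5) for $(0,2)$, read

$$M\ge\langle g_0,u\rangle+(1+s)\langle g_2,u\rangle+\|u\|^2,\qquad M\ge s\langle g_2-g_0,u\rangle .$$

Therefore $(1+s)M\ge s(2+s)\langle g_2,u\rangle$. By (5) for $(1,2)$, we have $s\langle g_2,u\rangle\ge(1-s)\|u\|^2\ge0$. ∎

## 3 A scalar block for satisfiability

### 3.1 Sites and conflicts

Let $\varphi$ be a 3-CNF formula with at most $n/3$ variables and at most $n/3$ clauses, where $3$ divides $n$. For $1\le i\le n$, form the group of *sites* $S_i=\{6i-4,6i-2,6i\}$. Assign the variables to the first groups and the clauses to the last groups.

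In a variable group, one site means true and the other two mean false. In a clause group, the sites stand for its literals. A clause site $\xi$ *conflicts* with a variable site $\xi'$ if $\xi'$ falsifies that literal. There are at most $2n$ conflicts, each with $\xi-\xi'\ge2n$. The formula is satisfiable exactly when one site can be selected from every group without conflict.

Define $U(\xi)=i/2-\operatorname{dist}(\xi,S_i)/4$ on $[6i-6,6i]$. This function is continuous on $[0,6n]$, vanishes at $0$, and has slopes $\pm1/4$. For $0\le\xi\le6i$,

$$U(\xi)\le\frac{\xi}{12}+\frac13,\qquad U(\xi)\le\frac i2-\frac14\min\{2,\operatorname{dist}(\xi,S_i)\}. \tag{7}$$

### 3.2 Rounds and tests

Let $1/s$ be an integer in $[10,n^2]$, and set

$$A=1+s,\quad \lambda=sn^{-5},\quad \mu=12n\lambda^2,\quad \delta=\frac1{2000},\quad R(\xi)=\frac{A\xi}{1+A}-U(\xi). \tag{8}$$

The slopes of $R$ lie in $[1/4,11/12]$. A *round* is a schedule

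$$(s,\ 1+\nu,\ \sigma,\ \sigma',\ 1+\beta), \tag{9}$$

with zero entries omitted. We use three kinds.

- A *plain round* has $\nu=1$, $\sigma=\sigma'=0$, and $\beta=A$.
- The *choice test* for group $i$ has $\nu=1+6i\lambda$, $\sigma=\sigma'=0$, and $\beta=A-(1+A)\lambda(i/2-\delta)$.
- The *depth test* $(\xi,\xi',\theta)$, for $0\le\xi'\le\xi\le6n$ and $|\theta|\le1$, has
$$\nu=1+\lambda\xi,\quad \nu'=1+\lambda\xi',\quad \nu''=\nu-12n\lambda,\quad \omega=\frac{\xi-\xi'}{12n},$$
$$\sigma=1-\frac{\nu'}{\nu},\quad \sigma'=1-\frac{\nu''}{\nu'},\quad \frac A\beta=\nu''+\mu\bigl[\omega R(\xi)+(1-\omega)R(\xi')+\theta\bigr].$$

In each case $\nu-1$, $\sigma$, $\sigma'$, and $\beta-A$ are $O(n\lambda)$. If $f'(x)=\min\{x,1\}$ for $x\ge-1$, a plain round follows the cycle $A\to1\to-1\to A$. The tests sample the derivative slightly to the left of $-1$.

For a scalar function, write $g=f'$ and define

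$$\rho(w)=w+g(-w)\quad(w\ge0),\qquad Y(\xi)=\frac{\rho(1+\lambda\xi)}{\lambda}-R(\xi)\quad(0\le\xi\le6n). \tag{10}$$

The function $\rho$ is nonnegative, nondecreasing, and 1-Lipschitz. Hence the *depth* $Y$ is 1-Lipschitz. Selected sites will be those of depth near zero.

Let $\Theta(w)$ be the output of a round whose second step ends at $-w\le0$. The small steps preserve sign and do not increase magnitude, so $-w\le\Theta(w)\le\beta w$. The *violation* of a depth test is $V=\theta-\omega Y(\xi)-(1-\omega)Y(\xi')$.

**Lemma 2 (Test responses).** *Suppose $\rho(1)\le4\lambda^2$. For $0\le\xi\le6i$, the choice test for group $i$ satisfies*

$$A-\Theta(1+\lambda\xi)=(1+A)\lambda\bigl[i/2-U(\xi)+Y(\xi)-\delta+o(1)\bigr]. \tag{11}$$

*For $0\le w\le\nu$, a depth test satisfies*

$$A-\Theta(w)\ge\frac{\nu-w}2+A\mu\,[V+o(1)], \tag{12}$$

*with equality when $w=\nu$.*

*Proof.* We have $\rho=O(n\lambda)$ on $[0,1+6n\lambda]$, and $Y=O(n)$. For a choice test,

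$$\Theta(w)=\bigl[Aw-(1+A)\rho(w)\bigr]-(A-\beta)(w-\rho(w)).$$

At $w=1+\lambda\xi$, the bracket equals $A+(1+A)\lambda(U(\xi)-Y(\xi))$, and $w-\rho(w)=1+O(n\lambda)$. Since $n^2\lambda=o(1)$, this gives (11).

A small step $\sigma$ changes the magnitude $w$ to $(1-\sigma)w+\sigma\rho(w)$. Starting at $\nu$, the two small steps of a depth test therefore produce

$$w''=\nu''+12n\lambda\bigl[\omega\rho(\nu)+(1-\omega)\rho(\nu')\bigr]+O(n^3\lambda^3)=\frac A\beta-\mu[V+o(1)].$$

Here $w''<1$, so $\rho(w'')\le4\lambda^2=o(\mu)$. The output $\beta w''-(1+\beta)\rho(w'')$ gives equality in (12). Starting at $w\le\nu$ lowers $w''$ by at least $(1-\sigma)(1-\sigma')(\nu-w)$, and the output is at most $\beta w''$. This gives the inequality. ∎

### 3.3 The block

A *short pause* consists of $20/s$ plain rounds, and a *long pause* of $n/s$ plain rounds. The block $B$ begins with one plain round and a long pause. Three stages follow:

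1. the depth tests $(\xi,\xi,-\delta)$ for $\xi=0,\delta,2\delta,\dots,6n$, in that order;
2. the choice tests for $i=1,\dots,n$;
3. the depth tests $(\xi,\xi',24\delta)$ for all conflicts $(\xi,\xi')$.

Within a stage, consecutive tests are separated by short pauses, and the last test is followed by a long pause. Thus $B$ has $O(n)$ tests and $J=O(n/s)$ rounds. Its steps lie in $(0,2+2s]$ and are rationals with $O(\log n)$ bits. Write $\Phi_1,\dots,\Phi_J$ for the maps induced by its rounds.

**Proposition 3 (Survival encodes satisfiability).**

*(i) If $\varphi$ is satisfiable, there is $f\in\mathcal F_1$, with $f'(x)=\min\{x,1\}$ for $x\ge-1$, for which $B$ maps some point of $[0,A]$ to $A$.*

*(ii) Let $f\in\mathcal F_1$ be minimized at zero, let $a_0=A$, and suppose $|a_k-\Phi_k(a_{k-1})|\le s\lambda^2$ for all $k$. Then $|a_J|\le(1+s/10)A$. If $|a_J|>(1-s/10)A$ and $|f'(a_J)|>1/4$, then $\varphi$ is satisfiable.*

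*Proof of (i).* Take a conflict-free selection. Set $Y=1/12$ at unselected sites and $Y=0$ at the other integers of $[0,6n]$, and interpolate linearly. Then $R+Y$ vanishes at zero and has slopes in $[1/6,1]$. Use (10) to define $g$ on $[-1-6n\lambda,-1]$, and keep $\rho$ constant farther out. This gives a nondecreasing 1-Lipschitz derivative.

As the input of a round ranges over $[0,A]$, the point after its second step covers $[-\nu,0]$. In each case some input has output at least $A$:

- A plain round fixes $A$.
- For a choice test, use (11) at the selected site.
- In the first stage $V\le-\delta$, so (12) applies at $w=\nu$.
- In the third stage $1/6\le\omega\le1/2$ and one of the two sites is unselected, so $V\le24\delta-1/72<-\delta$.

Every round is continuous and fixes zero. Its image of $[0,A]$ therefore contains $[0,A]$, and the same holds for $B$. ∎

*Proof of (ii).* We first confine the orbit, and then extract a selection from it.

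*Confinement.* Consider an exact round from $a>0$, and put $u=a-sg(a)$. Since $g(u)\le\min\{u,g(a)\}$, we have $Ag(u)\le a$.

If the second step crosses zero, it ends at $-w$ with $w=(1+\nu)g(u)-u\le\nu g(u)$. Otherwise the point $y$ before the last step satisfies $0\le y\le a-2g(u)$ and $g(y)\le\min\{y,g(u)\}$. In that case $3g(y)\le a$, and the output lies in $[-\beta a/3,\ a-2g(u)]$. Both cases give

$$-\frac{\nu}{A}a\le\Phi(a)\le\max\Bigl\{1,\frac{\nu\beta}A\Bigr\}a. \tag{13}$$

The reflected bound holds for $a<0$. Plain rounds do not increase magnitude, and all tests together increase it by a factor at most $1+O(n^2\lambda)=1+o(s)$. The errors total $o(s)$. This proves the upper bound on $|a_J|$.

Assume the two further hypotheses, and put $c=s/10$. Every $|a_k|$ lies between $(1-c-o(s))A$ and $(1+o(s))A$. A change of sign would give magnitude at most $1+o(s)$ by (13). Hence all $a_k$ and all exact outputs lie in $[(1-2c)A,(1+c)A]$.

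Lipschitz continuity now gives $g(a_k)\ge1/4-3cA$. In every round, therefore, $g(u)\ge(1-s)g(a)>1/6$. A round whose second step did not cross zero would lose at least $1/3$, so every second step crosses. It follows that

$$g(a)\ge g(u)\ge\frac{(1-2c)A}{\nu\beta}\ge1-3c,\qquad u\le1+c+4cs<1+\frac s2<a.$$

Thus the single number $G=g(1+s/2)\ge1/2$ satisfies $g(u)\le G\le g(a)$ in every round.

Rescale by $G$. From now on $g(u)\le1\le g(a)$, the errors are at most $2s\lambda^2$, and $\rho,Y$ refer to the rescaled function. Define the *deficit* of a point $a$ as $\Delta=\max\{A-a,0\}$. The deficit entering a round satisfies

$$w\le\nu g(u)\le\nu\min\{1,a-s\}=\nu(1-\Delta). \tag{14}$$

*Pauses amplify deficits.* By (14), a plain round gives $\Delta_{\rm out}-2\lambda^2\ge A(\Delta_{\rm in}-2\lambda^2)$. Since $A^{1/s}\ge2$, a sequence of $k/s$ plain rounds gives

$$\Delta_{\rm in}\le2\lambda^2+2^{-k}\Delta_{\rm out}. \tag{15}$$

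All deficits are at most one, so the deficit entering a long pause is at most $3\lambda^2$. Applied to the opening round, this gives $A(1-w)+(1+A)\rho(w)\le4\lambda^2$ for some $w\le1$. Hence $\rho(1)\le4\lambda^2$, and Lemma 2 applies.

Within a stage, let $\Delta_j^-$ and $\Delta_j^+$ be the deficits before and after test $j$. For $\chi\in\{\lambda,\mu\}$, we claim that

$$\Delta_l^+\ge\frac{\Delta_l^-}6-20(l-j)\chi\ \text{ for all later tests }l\text{ of the stage}\quad\Longrightarrow\quad \Delta_j^+\le\frac{\delta\chi}2. \tag{16}$$

Indeed, with $\kappa=6\cdot2^{-20}$, (15) gives $\Delta_{l-1}^+\le2\lambda^2+\kappa(\Delta_l^++20(l-j)\chi)$. Iterating backward from the long pause yields

$$\Delta_j^+\le O(\lambda^2)+20\chi\sum_{i\ge1}i\kappa^i\le\frac{\delta\chi}2 .$$

For a depth test, (12) and (14) also give

$$\Delta_j^+\ge\frac{\Delta_j^-}2+A\mu[V_j-o(1)]. \tag{17}$$

*First stage.* Suppose $V_j>\delta$. Since $Y$ is 1-Lipschitz, $V_l\ge-\delta(l-j)$ for $l>j$. Then (17) gives the hypothesis of (16) with $\chi=\mu$, and the conclusion contradicts (17) for $j$. Hence $Y\ge-2\delta$ on the grid, and $Y\ge-3\delta$ throughout $[0,6n]$.

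*Second stage.* In test $i$, write $w=1+\lambda\xi$. By (14), $\lambda(6i-\xi)\ge\Delta_i^-$. We have

$$\Delta_i^+\ge\frac{\lambda(6i-\xi)}6-3\lambda .$$

For $\xi\ge0$, this follows from (7), (11), and $Y\ge-3\delta$. For $\xi<0$, the bound $\Theta(w)\le\beta w$ gives the stronger inequality $\Delta_i^+\ge\lambda(i-\xi-3\delta)$.

Thus (16) applies with $\chi=\lambda$ and gives $\Delta_i^+\le\delta\lambda/2$. This excludes $\xi<0$, and (11) yields

$$[\,i/2-U(\xi)\,]+Y(\xi)\le2\delta .$$

The bracket is nonnegative and $Y(\xi)\ge-3\delta$. By (7), some site $\xi_i\in S_i$ lies within $20\delta$ of $\xi$, and $Y(\xi_i)\le22\delta$. Select these sites. Lipschitz continuity also gives $Y\le7$ on $[0,6n]$.

*Third stage.* Every violation is at least $-7$. Hence (16) and (17) show that every violation is at most $\delta$. A conflict between selected sites would have violation at least $24\delta-22\delta=2\delta$. The selection is therefore conflict-free. ∎

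## 4 The cost of scalar evaluation

We use the following consequence of the exponential time hypothesis and the sparsification lemma [11]: satisfiability of 3-CNF formulas with at most $n$ variables and $n$ clauses cannot be decided in time $2^{o(n)}$.

**Theorem 4 (An exponential lower bound).** *Deciding whether $W_1(h)\ge\theta$, for rational $h$ and $\theta$, is NP-complete. Under the exponential time hypothesis, no algorithm computes $W_1(h)$ to additive error $1/400$ in time $2^{o(N)}$. Both lower bounds hold for steps in $(0,11/5]$ with $O(\log N)$ bits each.*

*Proof.* Take $h=B$ with $s=1/10$, so that $N=\Theta(n)$. If $\varphi$ is satisfiable, Proposition 3(i) gives

$$W_1(B)\ge\frac{A-1/2}{A^2}=\frac{60}{121}>0.4958 .$$

Suppose $\varphi$ is unsatisfiable. By scaling and reflection, it suffices to start at $A$ and divide the terminal value by $A^2$. We have $f(x)\le\min\{x^2/2,\ xf'(x)\}$, so Proposition 3(ii) gives

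$$W_1(B)\le\max\Bigl\{\frac{0.99^2}2,\ \frac{1.01}{4A}\Bigr\}<0.4901 .$$

The two thresholds differ by more than $2/400$, which proves both lower bounds.

By [1, Theorem 1 and Section 3.3], $W_1(h)$ is the maximum of explicit rational quadratics over polytopes indexed by orders of the iterates and the minimizer. Some maximizer solves a nonsingular rational linear system determined by an order and a set of active constraints. That order and set form a polynomial-size certificate, which proves membership in NP. ∎

## 5 Runs of step two

A long run of steps equal to $2$ forces the function to be almost quadratic along a segment. Exact equalities will require the error to be proportional to the amplitude lost during the run.

**Lemma 5 (An almost quadratic segment).** *Let $q\ge8$ be an integer and $m=2q^4$. Apply $m$ exact steps of size $2$ to $f\in\mathcal F_d$, starting from $\|x_0\|\le1$. Then $x_m=p+e+D$, where, for some $E\in[0,2/q]$,*

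$$\|e\|\le1,\qquad \|D\|^2\le E,\qquad f(p)\le E,\qquad \|e+D\|^2\le1-\frac{qE}2. \tag{18}$$

*The map $r(X)=X-\nabla f(p+X)$ satisfies $r(e)=0$ and*

$$\|r(te)\|^2\le2E,\qquad -E\le\langle e,r(te)\rangle\le0\qquad(|t|\le1). \tag{19}$$

*For every vector $z$,*

$$\langle e,r(te+z)\rangle\le\frac{\|z\|^2}{4(1-t)}\quad(t<1),\qquad \langle e,r(te+z)\rangle\ge-E-\frac{\|z\|^2}{4(1+t)}\quad(t>-1). \tag{20}$$

*Proof.* Put $g_k=\nabla f(x_k)$, $p_k=x_k-g_k$, $\ell_k=\langle g_k,p_k\rangle$, and $v_k=g_k+g_{k+1}$. Then $\|x_k\|^2-\|x_{k+1}\|^2=4\ell_k$. From (4) and the descent inequality,

$$\ell_k\ge f(x_k)-\tfrac12\|g_k\|^2\ge f(p_k)\ge0,\qquad f(x_k)-f(x_{k+1})\ge\tfrac12\|v_k\|^2 .$$

Since $2v_k=x_k-x_{k+2}$ and $T_2$ is nonexpansive, $\|v_k\|$ is nonincreasing. Summation gives $j\|v_j\|^2\le1-\|g_j\|^2$.

Choose an even $j\in[m-2q,m-2]$ with $\ell_j+\ell_{j+1}\le(1-\|x_m\|^2)/(4q)$. Set

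$$p=p_j,\quad e=g_j,\quad v=v_j,\quad D=x_m-x_j,\quad \Lambda=1-\|x_m\|^2+\|p\|^2,\quad E=\Lambda/q .$$

Then $\|e\|\le\|x_j\|\le1$ and $f(p)\le E$. Also $1-\|e\|^2=1-\|x_{j+1}\|^2-2\ell_j+\|p\|^2\le\Lambda$. Therefore

$$\|v\|^2\le\Lambda/q^4,\qquad \|D\|^2\le4q^2\|v\|^2\le4\Lambda/q^2\le E .$$

Expanding $\|x_m\|^2$ gives

$$\|e+D\|^2=1-\Lambda-2\ell_j-2\langle p,D\rangle\le1-\Lambda+4\Lambda/q\le1-\Lambda/2 .$$

This proves (18) and $E\le2/q$.

Since $x_j=p+e$ and $x_{j+1}=p-e$, we have $r(e)=0$ and $r(-e)=-v$. Using $p_{j+1}=p-v$,

$$\langle e,v\rangle=\ell_j+\ell_{j+1}-\langle v,p\rangle+\|v\|^2\le\Lambda\Bigl(\frac1{4q}+\frac1{q^2}+\frac1{q^4}\Bigr)\le E .$$

Monotonicity of $r$ gives the second part of (19). Cocoercivity between $te$ and $e$ gives the first. For (20), apply cocoercivity between $te+z$ and each of $\pm e$, and use $\langle u,z\rangle-\|u\|^2\le\|z\|^2/4$. ∎

Call a schedule *$C$-tame* if it has the following properties:

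- It has at most $C$ steps, all in $(0,3]$.
- Every partial product $\prod_{i\le k}|1-h_i|$ lies in $[1/C,C]$.
- In every dimension, every $\eta$-orbit satisfies $\|x_k\|\le C(\|x_0\|+\eta)$ for all $k$.

A *$K$-witness* for $h$ in dimension $d$ consists of $F\in\mathcal F_d$, with minimum $F(0)=0$, and a vector $y\ne0$. We require that $\nabla F(\pm y)=\pm y$, and that the exact orbit from $y$ end at a value of at least $KQ(h)\|y\|^2$. A witness shows that $W_d(h)\ge KQ(h)$.

**Proposition 6 (A scalar schedule stable under errors).** *Let $C=n^{1000}$. From $\varphi$ one can construct in polynomial time a rational $C$-tame schedule $h$ with steps in $(0,2+2n^{-2}]$. If $\varphi$ is satisfiable, $h$ has a scalar $n^2$-witness. Otherwise $W_1(h;1/C)\le4Q(h)$.*

*Proof.* Take $s=n^{-2}$ and $T=n^4\lceil\log_2n\rceil$. Let $h'$ consist of the step $2+s$, the block $B$, and $T$ plain rounds. Let $h$ consist of $m=2q^4$ steps of size $2$ followed by $h'$, where $q=n^{100}$.

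A plain round contributes the factor $1-s^2$ to $P(h)$, and $B$ contributes $1+O(ns)$. Hence

$$\pi:=|P(h)|=(1+o(1))(1-s^2)^T\in[n^{-2},n^{-1}],$$

and all partial products lie in $[n^{-3},2]$.

Pair the step $2+s$, and each step $1+\beta$ except the last, with the following step $s$. By Lemma 1 and (6), such a pair multiplies the gradient norm by at most $1+|\beta-A|$. Apply (6) to the remaining steps. The product of all these factors is at most $2$, so gradients along an $\eta$-orbit of length $N$ are $O(\|x_0\|+N\eta)$. Summing the updates gives $\|x_k\|=O(N^2)(\|x_0\|+\eta)$. Thus $h'$ is $n^{11}$-tame and $h$ is $C$-tame.

If $\varphi$ is satisfiable, use the function of Proposition 3(i). The initial run fixes $[-1,0]$ pointwise, the next step maps it onto $[0,A]$, and plain rounds fix $A$. Some $y\in[-1,0)$ therefore ends at $A$, where $f(A)\ge1/2\ge n^2Q(h)$.

Suppose $\varphi$ is unsatisfiable, and take a $1/C$-orbit with $|x_0|\le1$. Its $m$th iterate is within $m/C$ of the exact one. Apply Lemma 5, and reflect so that $e=-\alpha\le0$. Subtract from $r(X)$ its value at the point of $[-\alpha,\alpha]$ nearest to $X$. The result is $X-\hat f'(X)$ for some $\hat f\in\mathcal F_1$ that equals $X^2/2$ on $[-\alpha,\alpha]$. By (18) and (19), the remaining iterates, translated by $p$, form an $O(n^{-50})$-orbit of $h'$ on $\hat f$. It starts at $-\alpha+O(n^{-50})$.

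We claim that its endpoint satisfies $|X|\le(1+o(1))\pi$. If $\alpha\le n^{-20}$, this follows from tameness of $h'$.

Otherwise rescale by $\alpha\le1$. The error in each round, including the initial discrepancy from $A$, is $O(n^{-30})$. This is below $s\lambda^2=n^{-16}$. Since $|\hat f'(x)|\ge1$ for $|x|\ge1$, Proposition 3(ii) leaves magnitude at most $(1-s/10)A$ after $B$.

For $1<|x|\le(1-s/10)A$, an exact plain round leaves magnitude at most $A(|x|-s)\le|x|-s^2/10$. Including errors, the orbit enters $[-1,1]$ within $20/s$ rounds. There each round multiplies it by $1-s^2$, up to $O(n^{-30})$. This proves the claim.

Finally, $f(p+X)\le E+\sqrt{2E}\,|X|+X^2/2\le4Q(h)$. ∎

## 6 Adding a dimension

For a $C$-tame schedule $h$, set $\tau=C^{-9}$, $q=\tau^{-4}$, and $m=2q^4$. Define its *lift*

$$h^+=(\underbrace{2,\dots,2}_{m},\ 2+\tau,\ 1+10\tau,\ h). \tag{21}$$

Write $Q=Q(h)$ and $b=10\tau(1+\tau)$. Then $Q^+:=Q(h^+)=b^2Q$ lies in $[C^{-20},1]$. By (6), the lift is $C^{200}$-tame.

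The run produces the segment of Lemma 5. The next two steps pass just beyond one endpoint and return close to the center. There the function nearly splits into a quadratic along the segment and a function of the transverse coordinates.

**Proposition 7 (The quadratic is exactly worst).** *Let $d\ge0$ and let $h$ be $C$-tame. If $W_d(h;1/C)\le4Q$, then*

$$W_{d+1}(h^+)=Q^+,\qquad W_{d+1}(h^+;C^{-200})\le4Q^+ .$$

*Proof.* Take an $\eta$-orbit in $\mathbf R^{d+1}$ with $\|x_0\|\le1$ and $\eta\le1/m$. Apply Lemma 5 to the exact run from $x_0$, and put $\zeta=E+m\eta\le2$. Measure subsequent iterates from $p$. Absorb the accumulated error, of norm at most $m\eta$, into $D$. The actual run then ends at $e+D$, with

$$\|D\|^2\le2\zeta,\qquad -2\zeta\le\Gamma:=\|e\|^2+2\langle e,D\rangle\le1-\frac{qE}2+2m\eta .$$

We will prove that the terminal value satisfies

$$f_{\rm end}\le Q^+\Gamma+O(\zeta/\tau). \tag{22}$$

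Since $qQ^+\ge C^7/\tau$, the negative term in $\Gamma$ absorbs $O(E/\tau)$. Thus (22) gives $f_{\rm end}\le Q^++O(m\eta/\tau)$. Taking $\eta=0$ and using (3) proves the equality. For $\eta=C^{-200}$ the last term is $O(C^{-47})$, which proves the other assertion.

*The two connecting steps.* A step $t$ sends $X$ to $(1-t)X+t\,r(X)$, up to an error of norm at most $\zeta$. Hence the step $2+\tau$ ends at $X'=-(1+\tau)e+D'$. By $r(e)=0$ and (20),

$$\|D'\|^2=O(\zeta),\qquad -\langle e,D'\rangle\le(1+\tau)\langle e,D\rangle+O(\zeta).$$

Put $u=r(X')-r(-e)$. Cocoercivity gives

$$\|u\|\le\tau\|e\|+\|D'\|,\qquad \tau\langle e,u\rangle\le\langle u,D'\rangle-\|u\|^2\le-\tfrac12\|u\|^2+O(\zeta).$$

The next iterate is $X_0=be+y$, where $y$ differs from $-10\tau D'+(1+10\tau)(u+r(-e))$ by at most $\zeta$. By (19), $\|y\|^2\le2\|u\|^2+O(\zeta)$ and

$$\langle e,y\rangle\le b\langle e,D\rangle-\frac{\|y\|^2}{4\tau}+O(\zeta/\tau).$$

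Since $b/(2\tau)\ge5$, we obtain

$$\|X_0\|^2+4\|y\|^2\le b^2\Gamma+O(\zeta),\qquad \|X_0\|=O(\tau\|e\|+\sqrt\zeta). \tag{23}$$

*The remaining iterates.* Let $X_0,\dots,X_N$ be the iterates under $h$. They form an $O(\sqrt\zeta)$-orbit of

$$\hat f(X)=f(p+X)-f(p)-\langle\nabla f(p),X\rangle,$$

because $\|\nabla f(p)\|^2\le2E$. This function is minimized at zero, so tameness gives $\|X_k\|=O(C(\tau\|e\|+\sqrt\zeta))$. If $\tau\|e\|\le\sqrt\zeta$, smoothness gives $f_{\rm end}=O(C^2\zeta)$, and (22) follows.

Otherwise write $X_k=t_ke+z_k$ with $z_k\perp e$. Then $t_0=O(\tau)$ and $t_k=O(C\tau)$. Put $Z=\max_k\|z_k\|$. For $|t|\le1/2$ and $\|z\|\le Z$, (20) followed by cocoercivity gives

$$|\langle e,r(te+z)\rangle|\le E+Z^2,\qquad \|r(te+z)-r(z)\|^2\le2|t|(E+Z^2). \tag{24}$$

Let $F$ be the restriction of $\hat f$ to the $d$-dimensional space $e^\perp$. By (24), $(z_k)$ is an $\eta_1$-orbit of $F$ with $\eta_1^2=O(C\tau Z^2+\zeta)$. Tameness gives $Z\le C(\|z_0\|+\eta_1)$. Since $C^3\tau$ is small, with $S=\|z_0\|^2+\zeta$ we get

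$$Z^2=O(C^2S),\qquad \eta_1^2=O(C^3\tau\|z_0\|^2+\zeta).$$

Rescaling the hypothesis by $\max\{\|z_0\|,C\eta_1\}$ yields

$$F(z_N)\le4Q(\|z_0\|^2+C^2\eta_1^2)\le\bigl(4+O(C^5\tau)\bigr)Q\|z_0\|^2+O(C^4\zeta). \tag{25}$$

Along $e$, (24) gives $\|e\|^2t_{k+1}=(1-h_{k+1})\|e\|^2t_k+O(C^2S)$. There are at most $C$ steps, and ratios of partial products are at most $C^2$. Hence $\|e\|^2|t_N-P(h)t_0|=O(C^5S)$. Multiplying by $|t_N+P(h)t_0|=O(C\tau)$ gives

$$\tfrac12\|e\|^2t_N^2\le Q\|e\|^2t_0^2+O(C^6\tau S). \tag{26}$$

Integrate $\nabla f$ from $p+z_N$ to $p+X_N$ and use (24):

$$f_{\rm end}\le E+\sqrt{2E}\,Z+F(z_N)+\tfrac12\|e\|^2t_N^2+|t_N|(E+Z^2).$$

Now use $\sqrt{2E}\,Z\le\tau Z^2+E/\tau$, together with (25) and (26). Since $Q\ge1/(2C^2)$, the error terms proportional to $\|z_0\|^2$ total $O(C^8\tau)Q\|z_0\|^2\le Q\|z_0\|^2$. Therefore

$$f_{\rm end}\le Q\bigl(\|X_0\|^2+4\|z_0\|^2\bigr)+O(\zeta/\tau).$$

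The vector $z_0$ is the projection of $y$ on $e^\perp$, so (23) gives (22). ∎

**Proposition 8 (Lifting a witness).** *If a $C$-tame schedule $h$ has a $K$-witness in dimension $d$, then $h^+$ has a $(K/500)$-witness in dimension $d+1$.*

*Proof.* Rescale the witness $(F,y)$ so that $y=(1+10\tau)y'$ with $\|y'\|=\tau/2$, and let $y_k$ be its orbit. The function $\Psi=\|\cdot\|^2/2-F$ is convex and 1-smooth, and it attains its minimum $0$ along $[-y,y]$. In $\mathbf R\times\mathbf R^d$, put

$$e=(1,0),\quad X'=-(1+\tau)e,\quad u=(-\tau/2,\ y'),\quad t_k=\Bigl(b-\frac{(1+10\tau)\tau}2\Bigr)\prod_{i\le k}(1-h_i).$$

Sample the function $(t,z)\mapsto\Psi(z)$ at $0$, at $\pm e$, and at each $(t_k,y_k)$. By tameness, all these points satisfy $\|z\|\le1+t$. Add a sample at $X'$ with gradient $u$ and value $\|u\|^2/2=\tau^2/4$.

Only the inequalities (4) involving $X'$ need checking. For another sample $(t,z)$, put $v=\nabla\Psi(z)$. The two slacks are

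$$\Psi(-y')-\Psi(z)-\langle v,-y'-z\rangle-\tfrac12\|v\|^2$$

and

$$\bigl[\Psi(z)-\tfrac12\|v\|^2\bigr]+\bigl[\tfrac\tau2(1+t)-\langle y',z-v\rangle\bigr].$$

The first is nonnegative by (4) for $\Psi$, since $\nabla\Psi(-y')=0$. In the second, the first bracket is nonnegative by (4) at the minimizer. The other is nonnegative because $\|z-v\|=\|\nabla F(z)\|\le\|z\|\le1+t$.

Let $\psi$ interpolate the samples, and put $f=\|\cdot\|^2/2-\psi$. Then $f\in\mathcal F_{d+1}$ has minimum $f(0)=0$, and $\nabla f(\pm e)=\pm e$. Under $h^+$, the orbit from $e$ alternates between $\pm e$, moves to $X'$, and then follows $(t_k,y_k)$. Its terminal value is at least $F(y_N)\ge KQ\tau^2/4\ge KQ^+/500$. ∎

## 7 Hardness of the dimension gap

**Theorem 9 (No gap or a polynomial gap).** *Fix $d\ge1$ and $\varepsilon>0$. There are $\gamma>0$ and a polynomial-time algorithm that maps each 3-CNF formula $\varphi$ to a rational schedule $h\in(0,2+\varepsilon]^N$, with $O(\log N)$ bits per entry, such that:*

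*(i) $W_1(h)=\dots=W_d(h)=Q(h)>0$;*

*(ii) if $\varphi$ is unsatisfiable, then $W_{d+1}(h)=Q(h)$;*

*(iii) if $\varphi$ is satisfiable, then $W_{d+1}(h)\ge N^\gamma Q(h)>Q(h)$.*

*In particular, deciding whether such a schedule has a dimension gap at $d$ is NP-hard.*

*Proof.* Increase $n$ if necessary so that $n\ge500^d$ and $2n^{-2}\le\varepsilon$. Let $h^{(0)}$ be the schedule of Proposition 6, with $C_0=n^{1000}$. Define $h^{(j+1)}$ by the lift (21) with constant $C_j$, and put $C_{j+1}=C_j^{200}$. Each $h^{(j)}$ is $C_j$-tame and has steps in $(0,2+\varepsilon]$.

Output $h=h^{(d)}$. Its length satisfies $n\le N\le C_d$, and $C_d$ is a fixed power of $n$. Its entries have $O(\log N)$ bits.

The bound $W_0(h^{(0)};1/C_0)\le4Q(h^{(0)})$ is trivial. Applying Proposition 7 successively $d$ times gives $W_d(h)=Q(h)$, and (3) proves (i).

If $\varphi$ is unsatisfiable, Proposition 6 starts the same induction in dimension one. It ends with $W_{d+1}(h)=Q(h)$, which proves (ii).

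If $\varphi$ is satisfiable, Propositions 6 and 8 give an $(n^2/500^d)$-witness in dimension $d+1$. This ratio is at least $n$, so (iii) holds with $\gamma=200^{-d}/1000$. ∎

**Corollary 10 (Approximation in fixed dimension).** *For every fixed $d\ge1$ and $\varepsilon>0$, there is $\gamma'>0$ such that approximating $W_d(h)$ within a factor $N^{\gamma'}$ is NP-hard for rational $h\in(0,2+\varepsilon]^N$.*

*Proof.* The number $Q(h)$ is computable in polynomial time. Compare the approximation with it, using Proposition 6 when $d=1$ and Theorem 9 with $d-1$ in place of $d$ otherwise. ∎

**Scope.** The degree of the polynomial in Theorem 9 grows with $d$, and the exponents have not been optimized. Both theorems use steps larger than $2$, so they do not settle the complexity of schedules in $(0,2]^N$. Theorem 4 leaves open whether $W_1$ can be computed in time $2^{O(N)}$ times a polynomial in the input length.
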